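# Nearly Optimal Running Times for the Asynchronous Minimization of Sums of Low-Dimensional Convex Functions

Claude

*Autonomous unpublished manuscript*

We study how fast a sum of $m$ non-smooth, convex, 1-Lipschitz functions can be minimized over the unit box to accuracy $\varepsilon$. Each function depends on a known set of at most $d$ variables, a call to its oracle takes at most $\tau_i$ time units, and $p$ oracle processes run asynchronously. Only oracle time is counted. We give a randomized method that calls each oracle only $P=\operatorname{poly}(d,\log(2m/\varepsilon))$ times. It needs time $P\cdot(\|\tau\|_1/p+\|\tau\|_2)$ if the $\tau_i$ are known. If they are unknown, it needs time $P\cdot(\|\tau\|_1/p+S(\tau))$, where $S(\tau)$ is the sum of the $\lfloor\sqrt m\rfloor$ largest $\tau_i$. For every $\tau$ and $p$, both bounds are optimal up to a factor $Pm^{\eta}$, for any fixed $\eta>0$. The lower bounds hold for all randomized methods making at most $m^{\log_2 m}$ calls, provided that $m$ is large and that $d$ and $1/\varepsilon$ are at least a suitable power of $\log m$. The bound for unknown times uses durations that depend on the query point.

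## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in[-1,1]^n}\quad f(x):=\sum_{i=1}^m f_i(x_{J_i}). \tag{P}$$

The sets $J_i\subseteq\{1,\dots,n\}$ are known and have at most $d$ elements. The functions $f_i\colon\mathbb R^{J_i}\to\mathbb R$ are convex, 1-Lipschitz and accessible only through first-order oracles. We seek an *$\varepsilon$-solution*, *i. e.*, a feasible point whose value is within $\varepsilon\in(0,1)$ of the optimum. Other box sizes and Lipschitz bounds only rescale $\varepsilon$. Such problems arise in Lagrangian and Benders decomposition, where an oracle call solves a subproblem and dominates the cost.

Suppose a call to oracle $i$ takes up to $\tau_i$ time units. A classic bundle method pays for the slowest oracle in every iteration. Fischer [9] removed this waiting by an asynchronous bundle method that also exploits the sets $J_i$, and proved its convergence. He suggested that the supervisor might record evaluation times and give more processes to slow oracles. This leaves open how much time such measures can save.

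Write $\tau_{[1]}\ge\dots\ge\tau_{[m]}$ for the sorted times, and put

$$S(\tau):=\tau_{[1]}+\dots+\tau_{[\lfloor\sqrt m\rfloor]}.$$

For $p$ oracle processes and a factor $P=\operatorname{poly}(d,\log(2m/\varepsilon))$ we prove the following.

1. A randomized method finds an $\varepsilon$-solution with at most $P$ calls to *each* oracle. Without any information about $\tau$ it needs time $P\cdot(\|\tau\|_1/p+S(\tau))$. If $\tau$ is known, it needs time $P\cdot(\|\tau\|_1/p+\|\tau\|_2)$ (Theorem 8).

2. For every $\tau$ and $p$, neither expression in parentheses can be improved by more than a factor $m^{\eta}$ (Theorem 14). Here $\eta>0$ is any constant, $m$ is large, $d$ and $1/\varepsilon$ are at least a power of $\log m$ depending on $\eta$, and methods may make up to $m^{\log_2 m}$ calls. For unknown times, the duration of a call may depend on the query point.

3. Under the same conditions, a method that evaluates all functions in every iteration needs time $m^{1/2-\eta}\tau_{[1]}$ (Corollary 15).

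As an example let $p=m$, let $s\ge1$ oracles have $\tau_i=1$, and let the others have $\tau_i=1/\sqrt m$. Up to the factors above, the optimal time is $\sqrt s$ if the slow oracles are known and $\min\{s,\sqrt m\}$ if they are not. A classic method needs at least $\sqrt m$ even for $s=1$. Additional processes change none of these values.

### 1.1 Literature overview

Incremental bundle methods skip some oracle calls [8, 22], and asynchronous bundle methods do not wait for all of them [9, 10, 13]. The main concern of these papers is convergence. From [9] we take the supervisor architecture and the use of a guess model that is trusted only near the last evaluation. Our method, however, follows a central path and is not a bundle method. Optimal running times under heterogeneous computation times have been determined for stochastic gradient oracles, see, *e. g.*, [21].

The closest results on (P) count oracle calls. Dong, Jiang, Lee, Padmanabhan and Ye [6] solve (P) with $\tilde O(\sum_i|J_i|)$ calls in total, and Ghadiri et al. [11] bound a weighted number of calls for given weights. The dependence on $d$ in these results is much better than ours, but they give no parallel speed-up. It is also observed in [6] that interior point methods need $\tilde O(\sqrt{md})$ iterations, and that their robust variants need $\tilde O(m\operatorname{poly}(d))$ calls. For equal $\tau_i$ our upper bound on the time is therefore essentially known. The new parts are the bound for every single oracle, the two time bounds for unequal $\tau_i$, and the lower bounds.

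Our algorithm uses the entropic barrier of Bubeck and Eldan [1]. The exponential potential in its analysis comes from the robust interior point methods of [4, 15]; a version with fixed weights appears in [7]. Raising the weights of coordinates that obstruct progress is familiar from flow algorithms [17]. We let a weight grow with the distance its block has travelled, and we encode known evaluation times in the initial weights.

Lower bounds for parallel convex optimization go back to Nemirovski [18], see also [2, 5, 23]. They hide directions in a space of high dimension, and an oracle sees all variables. These constructions do not give bounds that grow polynomially in $m$ when $d$ is polylogarithmic. We keep their scheme of revealing an instance step by step, but we hide *which* functions matter next. The tool is the small overlap between graphs of low-degree polynomials, as in the designs of Nisan and Wigderson [20].

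### 1.2 Outline of this paper

Section 2 fixes the computational model and introduces the guess model. Sections 3 and 4 describe the master problem and the supervisor. We prove convergence in Section 5 and bound the running time in Section 6. Section 7 contains the lower bounds and does not depend on the algorithm. Section 8 lists open questions.

## 2 Asynchronous framework and notation

A *method* consists of two kinds of processes.

(P1) **Supervisor process:** It knows $\varepsilon$ and the sets $J_i$. It decides, possibly at random, which calls to start and when to return a point. It may use all answers received so far and their arrival times.

(P2) **Oracle processes:** There are $p$ of them. Each executes one call at a time, to any oracle $i$ at any point of $\mathbb R^{J_i}$, and returns the value and a subgradient.

**Assumption 1.** *Every call to oracle $i$ takes a time in $(0,\tau_i]$. Within this range the duration is arbitrary and may depend on the query point. All other computations take no time.*

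An *informed* method receives the vector $\tau$ as input. An *uninformed* method does not. In the lower bound we allow an uninformed method to know the sorted vector, but not which oracle has which entry.

### 2.1 Notation

We may assume that every variable belongs to some $J_i$. Let $\nu:=d+1$, and let $\alpha>0$ be a sufficiently small absolute constant. In Sections 2 to 5, constants hidden in $O(\cdot)$ are absolute and do not depend on $\alpha$. The parameters of the algorithm are

$$\lambda:=\frac{2\ln(24m)}{\alpha},\qquad \sigma:=\frac{\alpha}{\lambda},\qquad h:=\frac{\alpha^2\sigma}{\sqrt{\nu m}},\qquad \kappa:=\frac{\alpha^2}{\nu^2},$$

$$N:=\left\lceil\frac2h\ln\frac{8m\nu}{\kappa^2\varepsilon}\right\rceil,\qquad \gamma:=\frac{\sqrt m}{N}.$$

Since $N\ge1/h$, they satisfy

$$\sigma\le\alpha^2,\qquad \gamma\sqrt\nu\le\sigma,\qquad \lambda\alpha\ge1. \tag{1}$$

We represent $f_i$ by the convex body

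$$K_i:=\left\{(y,t)\in[-1,1]^{J_i}\times\mathbb R:\ \kappa\,(f_i(y)-f_i(0))\le t\le1\right\}.$$

It has dimension at most $\nu$, lies in the cube $[-1,1]^{|J_i|+1}$ and contains the ball of radius $1/4$ around $(0,1/2)$. Two oracle calls decide membership. We also use the following conventions.

- $U$ is the linear space of all $z=(z_1,\dots,z_m)$ with $z_i=(x_{J_i},t_i)$ for some $x\in\mathbb R^n$ and $t\in\mathbb R^m$.
- $c=(0,1)$ is the unit vector of the $t$-coordinate in any block.
- $\|v\|_H:=(v^THv)^{1/2}$ for a positive definite matrix $H$.
- $\|a\|_w:=(\sum_iw_ia_i^2)^{1/2}$ for $a\in\mathbb R^m$ and weights $w_i\ge1$.
- A superscript $k$ denotes the iteration. Within one iteration we drop it and mark the new values by $+$.

### 2.2 The guess model

For a *price* $\theta$, let $g_i(\theta)$ and $H_i(\theta)$ be the mean and covariance of the distribution on $K_i$ with density proportional to $e^{\langle\theta,z\rangle}$. When $i$ is clear, we drop it and write $\|\cdot\|_\theta:=\|\cdot\|_{H(\theta)}$ and $\|\cdot\|_\theta^*:=\|\cdot\|_{H(\theta)^{-1}}$.

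The maps $g$ and $H$ are the gradient and Hessian of $\theta\mapsto\ln\int_Ke^{\langle\theta,z\rangle}dz$. The conjugate of this function is the entropic barrier, a $\nu$-self-concordant barrier for $K$ [1, 3]. The standard properties of such barriers and their conjugates read as follows.

**Theorem 2** (see [1, 3, 19])**.** *For all prices $\theta,\theta'$ the following holds.*

(a) *If $s:=\|\theta'-\theta\|_\theta<1$, then $(1-s)^2H(\theta)\preceq H(\theta')\preceq(1-s)^{-2}H(\theta)$ and*
$$\|g(\theta')-g(\theta)-H(\theta)(\theta'-\theta)\|_\theta^*\le \frac{s^2}{1-s}.$$

(b) *$\|\theta\|_\theta\le\sqrt\nu$, and $\langle\theta,z-g(\theta)\rangle\le\nu$ for all $z\in K$.*

(c) *If $\|z-g(\theta)\|_\theta^*<1$, then $z\in K$.*

A *guess model* is a pair $(\tilde g,\tilde H)$. It is *$\mu$-accurate at $\theta$* if

$$\|\tilde g-g(\theta)\|_\theta^*\le\mu\qquad\text{and}\qquad(1-\mu)H(\theta)\preceq\tilde H\preceq(1+\mu)H(\theta).$$

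Guess models are obtained as empirical moments of samples. We use the following standard consequence of the polynomial algorithms for maximizing, rounding and sampling log-concave functions.

**Theorem 3** (see [16], and [14] for current exponents)**.** *Let $K$ be a convex body of dimension at most $\nu$ that is given by a membership oracle and lies between two given concentric balls of radii $r\le R$. Let $\mu,\phi\in(0,1/2)$. A randomized algorithm returns, with probability at least $1-\phi$, a guess model that is $\mu$-accurate at a given $\theta$. Its number of oracle calls and arithmetic operations is polynomial in $\nu$, $1/\mu$, $\log(R/r)$, $\log(2+R\|\theta\|)$ and $\log(1/\phi)$.*

A *request* $(i,\theta)$ asks one oracle process to run this algorithm for $K_i$ with $\mu=\sigma$ and $\phi=1/(3m(N+1))$. The answer stays useful while the price moves only a little.

**Observation 4.** *There is an absolute constant $C_0$ with the following property. Let $\theta^0,\dots,\theta^l$ satisfy $\|\theta^{j+1}-\theta^j\|_{\theta^j}\le2\delta^j$, where $\sum_j\delta^j\le3\sigma$. Then a guess model that is $\sigma$-accurate at $\theta^0$ is $C_0\sigma$-accurate at $\theta^l$.*

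*Proof.* By Theorem 2(a), any two of the matrices $H(\theta^j)$ agree up to the factor $\prod_j(1-2\delta^j)^{-2}=1+O(\sigma)$. Moreover, $g(\theta^{j+1})-g(\theta^j)$ has length $O(\delta^j)$ in $\|\cdot\|^*_{\theta^j}$, and hence also in $\|\cdot\|^*_{\theta^l}$. Summing over $j$ proves the claim. □

## 3 The master problem

The supervisor stores a point $z$, prices $\theta_i$, weights $w_i\ge1$ and a number $\beta>0$ such that

$$z\in U\qquad\text{and}\qquad(w_i\theta_i+\beta c)_{i=1}^m\in U^\perp. \tag{2}$$

It tries to increase $\beta$ while keeping each $z_i$ close to $g_i(\theta_i)$. Only the guess models $(\tilde g_i,\tilde H_i)$ are available for this purpose. One iteration has three steps.

(M1) Compute the guessed residuals and the correction rates
$$\tilde r_i:=\tilde g_i-z_i,\qquad\tilde\rho_i:=\|\tilde r_i\|_{\tilde H_i^{-1}},\qquad\tilde\pi_i:=e^{\lambda\tilde\rho_i},\qquad a_i:=\sigma\tilde\pi_i/\|\tilde\pi\|_w.$$

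(M2) Solve the master problem
$$\zeta:=\arg\min\Big\{\sum_iw_i\|\zeta_i-a_i\tilde r_i\|^2_{\tilde H_i^{-1}}:\zeta\in U\Big\},$$
and put $\xi_i:=\tilde H_i^{-1}(\zeta_i-a_i\tilde r_i)$ and $\delta_i:=\|\xi_i\|_{\tilde H_i}+h\sqrt\nu$.

(M3) Set
$$z^+:=z+\zeta,\quad\beta^+:=(1+h)\beta,\quad w_i^+:=(1+\gamma\delta_i)w_i,\quad\theta_i^+:=\frac{(1+h)\theta_i+\xi_i}{1+\gamma\delta_i}.$$

The master problem is an orthogonal projection onto $U$. Therefore

$$(w_i\xi_i)_{i=1}^m\in U^\perp\qquad\text{and}\qquad\sum_iw_i\|\xi_i\|_{\tilde H_i}^2\le\sum_iw_ia_i^2\tilde\rho_i^2. \tag{3}$$

Since $w_i^+\theta_i^++\beta^+c=(1+h)(w_i\theta_i+\beta c)+w_i\xi_i$, the iteration preserves (2).

The number $\delta_i$ measures how far block $i$ moves. By (M3) a block that moves gains weight, and by (3) a heavy block moves slowly. This feedback will limit the number of calls to each oracle.

## 4 The supervisor process

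The supervisor adds up the movement of each block since its last request. When the sum reaches $\sigma$, it installs the answer to that request and issues the next one. In the meantime it works with the older guess model. Requests are placed in a queue, and no oracle process stays idle while the queue is non-empty.

**Algorithm 1:** Supervisor process

**Input:** Sets $J_i$, accuracy $\varepsilon$, initial weights $w_i\ge1$ with $\sum_iw_i\le2m$.

1. Set $\beta\leftarrow\kappa$. For all $i$ set $z_i\leftarrow(0,1/2)$, $\theta_i\leftarrow-\kappa c/w_i$ and $\mathrm{age}_i\leftarrow0$.
2. Issue the requests $(i,\theta_i)$ for all $i$. Wait for the answers and install them as guess models.
3. **For** $k=0,\dots,N-1$:
   - Perform (M1)–(M3), and set $\mathrm{age}_i\leftarrow\mathrm{age}_i+\delta_i$ for all $i$.
   - **For each** $i$ with $\mathrm{age}_i\ge\sigma$:
     - If the answer to the last request for $i$ has not been installed, wait for it if necessary and install it.
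     - Issue the request $(i,\theta_i)$ and set $\mathrm{age}_i\leftarrow0$.
4. **Return** the point $x$ with $z_i=(x_{J_i},t_i)$ for all $i$.

The initial state satisfies (2). Answers are installed at moments determined by the iterates alone. Hence, once the random bits of the requests are fixed, the iterates do not depend on the durations of the calls.

There are at most $m(N+1)$ requests. With probability at least $2/3$, every answer is therefore $\sigma$-accurate at the requested price. We assume this event in Sections 5 and 6.

## 5 Convergence analysis

The true residuals and their potential are

$$r_i:=g_i(\theta_i)-z_i,\qquad\rho_i:=\|r_i\|_{\theta_i}^*,\qquad\pi_i:=e^{\lambda\rho_i},\qquad\Psi:=\sum_iw_i\pi_i.$$

We will show that the following conditions hold throughout the run.

(I1) $\sum_iw_i\le4m$.

(I2) $\Psi\le e^{\lambda\alpha}$. In particular, $\rho_i\le\alpha$ for all $i$.

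(I3) The guess model of each block $i$ is $C_0\sigma$-accurate at $\theta_i$.

### 5.1 A single iteration

**Lemma 5.** *Assume (I1)–(I3) and let $\Delta_i:=\theta_i^+-\theta_i$. Then*

$$\frac{\sigma\pi_i}{2\|\pi\|_w}\le a_i\le\sigma,\qquad\|\delta\|_w\le3\alpha\sigma,\qquad\delta_i\le\frac{\sigma}{\sqrt{w_i}}, \tag{4}$$

$$\|\Delta_i\|_{\theta_i}\le2\delta_i,\qquad\|\Delta_i-\xi_i\|_{\theta_i}\le h\sqrt\nu+2\sigma\delta_i. \tag{5}$$

*Proof.* By (I2) and (I3) we have $|\tilde\rho_i-\rho_i|=O(\sigma)$. Thus $\tilde\rho_i\le2\alpha$, and $\lambda\sigma=\alpha$ gives $\tilde\pi_i=(1+O(\alpha))\pi_i$. Together with $\|a\|_w=\sigma$ and $w_i\ge1$, this proves the bounds on $a_i$. By (3) and (I1),

$$\|\delta\|_w\le2\alpha\sigma+h\sqrt{4m\nu}=2\alpha\sigma+2\alpha^2\sigma\le3\alpha\sigma.$$

This also implies the bound on $\delta_i$.

From (M3) we get $(1+\gamma\delta_i)\Delta_i=\xi_i+(h-\gamma\delta_i)\theta_i$. By (I3), Theorem 2(b) and (1),

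$$\|\Delta_i\|_{\theta_i}\le\tfrac32\|\xi_i\|_{\tilde H_i}+h\sqrt\nu+\sigma\delta_i\le2\delta_i.$$

The last claim follows in the same way from $\Delta_i-\xi_i=(h-\gamma\delta_i)\theta_i-\gamma\delta_i\Delta_i$. □

Next we show that the correction in (M1) outweighs the errors caused by outdated models and changing weights.

**Lemma 6.** *Assume (I1)–(I3). Then $\Psi^+\le e^{\lambda\alpha}$.*

*Proof.* Fix $i$ and write $H:=H_i(\theta_i)$. Since $\zeta_i=\tilde H_i\xi_i+a_i\tilde r_i$, the new residual is

$$\begin{aligned}r_i^+={}&(1-a_i)r_i+a_i(r_i-\tilde r_i)+\big[g_i(\theta_i^+)-g_i(\theta_i)-H\Delta_i\big]\\&+H(\Delta_i-\xi_i)+(H-\tilde H_i)\xi_i.\end{aligned}$$

We measure the five terms in $\|\cdot\|^*_{\theta_i}$. By (I3), Theorem 2(a) and (5), they are at most

$$(1-a_i)\rho_i,\qquad O(\sigma a_i),\qquad O(\delta_i^2),\qquad h\sqrt\nu+2\sigma\delta_i,\qquad O(\sigma\delta_i).$$

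Their sum is $O(\alpha)$. Passing to the norm at $\theta_i^+$ costs a factor $1+O(\delta_i)$ and hence adds $O(\alpha\delta_i)$. Furthermore, $w_i^+\le w_ie^{\lambda\alpha\delta_i}$ by (1). As $\delta_i\le\sigma\le\alpha$, there is an absolute constant $C$ such that

$$w_i^+\pi_i^+\le w_i\pi_i\exp(-\lambda a_i\rho_i+\lambda E_i),\qquad E_i:=C(\sigma a_i+\alpha\delta_i+h\sqrt\nu).$$

By (1), (4) and (I1) we have $\|E\|_w=O(\alpha^2\sigma)$. In particular, both $\lambda a_i\rho_i$ and $\lambda E_i$ lie in $[0,1]$. For $s,t\in[0,1]$ we have $e^{-s+t}\le1-s/2+2t$. This gives $\Psi^+\le3\Psi$. With (4) and the Cauchy–Schwarz inequality it also gives

$$\Psi^+-\Psi\le\lambda\sigma\left(-\frac{\sum_iw_i\pi_i^2\rho_i}{4\|\pi\|_w}+O(\alpha^2)\|\pi\|_w\right). \tag{6}$$

If $\Psi\le8me^{\lambda\alpha/2}$, then $\Psi^+\le24me^{\lambda\alpha/2}=e^{\lambda\alpha}$ by the choice of $\lambda$.

Otherwise $\|\pi\|_w^2\ge\Psi^2/(4m)\ge16me^{\lambda\alpha}$. The blocks with $\rho_i<\alpha/2$ contribute at most $4me^{\lambda\alpha}$ to $\|\pi\|_w^2$. Hence $\sum_iw_i\pi_i^2\rho_i\ge\frac38\alpha\|\pi\|_w^2$. For small $\alpha$ the right-hand side of (6) is then negative, so $\Psi^+\le\Psi$. □

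### 5.2 The whole run

**Theorem 7.** *Suppose all answers to requests are $\sigma$-accurate. Then Algorithm 1 returns an $\varepsilon$-solution, and for each $i$ it issues at most*

$$B:=1+\frac{2N\ln(4m)}{\sigma\sqrt m}$$

*requests. A request for $i$ issued in the main loop is not waited for until at least $\sqrt{w_i^0}$ iterations later.*

*Proof.* We prove (I1)–(I3) for $k=0,\dots,N$ by induction. For $k=0$ only (I2) needs an argument. The body $K_i$ differs from the box $[-1,1]^{J_i}\times[0,1]$ by a set of relative volume at most $\kappa\sqrt d$, and $e^{\langle\theta_i^0,z\rangle}=1+O(\kappa)$ on $K_i$. So the distribution at $\theta_i^0$ is within total variation distance $O(\kappa\sqrt\nu)$ of the uniform distribution on this box. The latter has mean $z_i^0$ and covariance at least $I/12$. The first two moments of the two distributions differ by $O(\kappa\nu^{3/2})=O(\alpha^2)$. Thus $H_i(\theta_i^0)\succeq I/24$ and $\rho_i^0=O(\alpha^2)\le\alpha/2$, which gives $\Psi^0\le2me^{\lambda\alpha/2}\le e^{\lambda\alpha}$.

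Now let (I1)–(I3) hold up to iteration $k<N$. By (4), each of these iterations increases the total weight by

$$\gamma\sum_iw_i\delta_i\le\gamma\sqrt{4m}\,\|\delta\|_w\le\frac{2m}{N}.$$

This gives (I1) for $k+1$, and Lemma 6 gives (I2). The guess model of block $i$ stems from the last or the last but one request for $i$. Since $\delta_i\le\sigma$, the $\delta_i$ add up to at most $2\sigma$ between two consecutive requests. They add up to less than $\sigma$ after the last one. So (5) and Observation 4 give (I3).

Consider the final state. By (I2) and Theorem 2(c) we have $z_i\in K_i$ for all $i$, so $x$ is feasible. Let $x^*$ be optimal and put $z_i^*:=(x^*_{J_i},\kappa(f_i(x^*_{J_i})-f_i(0)))\in K_i$. Then $z-z^*\in U$, and (2) and Theorem 2(b) yield

$$\begin{aligned}\beta\kappa\,(f(x)-f(x^*))&\le\beta\sum_i\langle c,z_i-z_i^*\rangle=\sum_iw_i\langle\theta_i,z_i^*-g_i(\theta_i)+r_i\rangle\\&\le4m(\nu+\alpha\sqrt\nu)\le8m\nu.\end{aligned}$$

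Since $\beta=\kappa(1+h)^N\ge\kappa e^{hN/2}\ge8m\nu/(\kappa\varepsilon)$, the point $x$ is an $\varepsilon$-solution.

Finally, (I1) implies $\prod_k(1+\gamma\delta_i^k)=w_i^N/w_i^0\le4m$. Taking logarithms gives

$$\sum_k\delta_i^k\le\frac{2\ln(4m)}{\gamma}=\sigma(B-1). \tag{7}$$

Every request after the first uses up at least $\sigma$ of this sum, which proves the bound $B$. The last claim follows from $\delta_i^k\le\sigma/\sqrt{w_i^0}$. □

## 6 The running time

It remains to choose the initial weights and to account for the waiting.

**Theorem 8.** *There is a bound $P=\operatorname{poly}(d,\log(2m/\varepsilon))$ such that, with probability at least $2/3$, Algorithm 1 returns an $\varepsilon$-solution of (P) and calls each oracle at most $P$ times. In this event, for every $p$ and all durations satisfying Assumption 1, it stops by time*

(a) $P\cdot(\|\tau\|_1/p+S(\tau))$, *if $w_i^0=1$ for all $i$;*

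(b) $P\cdot(\|\tau\|_1/p+\|\tau\|_2)$, *if $w_i^0=1+m\tau_i^2/\|\tau\|_2^2$ for all $i$.*

*Proof.* The numbers $1/\sigma$, $N/\sqrt m$ and $B$ are polynomial in $d$ and $\log(2m/\varepsilon)$. By Theorem 2(a), (5) and (7), we have $H_i(\theta_i^k)\succeq e^{-O(B)}I/24$. Theorem 2(b) then gives $\|\theta_i^k\|\le e^{O(B)}\sqrt{24\nu}$. So by Theorem 3 each request consists of at most $P_0=\operatorname{poly}(d,\log(2m/\varepsilon))$ calls. With $P:=P_0B$, the first claim follows from Theorem 7.

The total duration of all requests is at most $P\|\tau\|_1$. Hence all $p$ processes are busy simultaneously for at most $P\|\tau\|_1/p$ time units.

We now use Graham's argument for list scheduling [12]. The supervisor acts only at time $0$ or when a request it is waiting for finishes. Start with the request whose completion ends the run. Go back to the moment it was issued, take the request whose completion released the supervisor at that moment, and repeat. This produces a chain of requests whose periods from issue to completion cover the whole run. During its period, a request is either being executed or is in the queue, and in the latter case all processes are busy. It therefore suffices to bound the total execution time of the chain.

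The first request of the chain comes from line 2. Each further request is issued in some iteration $k$ and waited for in an iteration $k'>k$. The intervals $(k,k']$ are disjoint.

(a) Suppose the chain contains $n_i$ requests for $i$. Then $n_i\le B$ and $\sum_in_i\le N+1\le B\lfloor\sqrt m\rfloor$. Its execution time is therefore at most $P_0\sum_in_i\tau_i\le P_0B\,S(\tau)$.

(b) By Theorem 7, a request for $i$ with interval $(k,k']$ satisfies $k'-k\ge\sqrt m\,\tau_i/\|\tau\|_2$. The execution time of the chain is therefore at most $P_0(\tau_{[1]}+N\|\tau\|_2/\sqrt m)\le P_0B\|\tau\|_2$. □

**Remark 9.** Suppose the durations of all calls to the same oracle agree up to a constant factor. Then one initial call per oracle estimates $\tau$, and an uninformed method attains bound (b) up to a constant factor. The gap between (a) and (b) comes from oracles that are fast at most points and slow at the important ones.

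## 7 Lower bounds

We construct an instance that contains a chain of secret keys. Each key can be found only with the help of the previous one, and every good solution reveals the last key. The functions form a tree. An inner node has $q^2$ children and makes the chain longer by a factor close to $q$, which is the origin of the exponent $1/2$. The symbols introduced in Sections 2.1 to 6 are no longer in use.

### 7.1 Keys and cuts

Let $b\ge\ell\ge4$ be powers of two, let $q:=8\ell b$, and let $\mathbb F$ be the field with $q$ elements. A *key* is a polynomial over $\mathbb F$ of degree less than $\ell$. There are $q^\ell$ keys. Two distinct keys agree at fewer than $\ell\le q/4$ points.

Let $V:=\mathbb R^{\mathbb F^3}$. For keys $u,v$, let $\varphi(u,v)\in V$ be the indicator vector of $\{(t,u(t),v(t)):t\in\mathbb F\}$. For keys $\hat u,\hat v$, define the linear function

$$\psi_{\hat u,\hat v}(y):=\frac1{2q}\sum_{t\in\mathbb F}\Bigg(\sum_{e\ne\hat v(t)}y(t,\hat u(t),e)-\frac{4\ell}q\sum_{a\ne\hat u(t)}\sum_{e\in\mathbb F}y(t,a,e)\Bigg).$$

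The cut $\psi_{\hat u,\hat v}\le0$ expresses the rule "if $u=\hat u$, then $v=\hat v$".

**Observation 10.** *The function $\psi_{\hat u,\hat v}$ is 1-Lipschitz, and*

$$2q\,\psi_{\hat u,\hat v}(\varphi(u,v))\in\begin{cases}\{0\},&u=\hat u,\ v=\hat v,\\ [3q/4,\,q],&u=\hat u,\ v\ne\hat v,\\ [-4\ell,\,-2\ell],&u\ne\hat u.\end{cases}$$

*Proof.* The coefficient vector of $2q\,\psi_{\hat u,\hat v}$ has squared norm at most $q^2+16\ell^2q\le3q^2$. The displayed quantity equals

$$\#\{t:u(t)=\hat u(t),\ v(t)\ne\hat v(t)\}-\frac{4\ell}q\,\#\{t:u(t)\ne\hat u(t)\}.$$

The first two cases follow at once. In the third case, the first count lies in $[0,\ell]$ and the second in $[3q/4,q]$. □

Split $\mathbb F$ into $b$ groups of $8\ell$ elements, and let $j(t)\in\{1,\dots,b\}$ be the group of $t$. The next lemma shows that the cuts for $b$ consecutive pairs of keys imply a cut of the same form for the first and the last key. The cut does not get weaker, so the lemma can be applied recursively.

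**Lemma 11.** *Let $v=(v_0,\dots,v_b)$ and $\hat v=(\hat v_0,\dots,\hat v_b)$ be sequences of keys. Then*

$$2\ell\,\psi_{\hat v_0,\hat v_b}(\varphi(v_0,v_b))\le\sum_{t:\,v_0(t)=\hat v_0(t)}\psi_{\hat v_{j(t)-1},\hat v_{j(t)}}\big(\varphi(v_{j(t)-1},v_{j(t)})\big).$$

*Proof.* Multiply both sides by $2q$ and use Observation 10. If $v=\hat v$, both sides vanish.

If $v_0\ne\hat v_0$, the left-hand side is at most $-4\ell^2$. The sum has fewer than $\ell$ terms, and each is at least $-4\ell$.

Otherwise the sum has $q$ terms, and there is a first index $j\ge1$ with $v_j\ne\hat v_j$. The $8\ell$ terms of group $j$ are at least $3q/4$, and the others are at least $-4\ell$. The sum is thus at least $6\ell q-4\ell q=2\ell q$, while the left-hand side is at most $2\ell q$. □

### 7.2 The instance

Take a complete tree of height $r\ge0$ in which every inner node $G$ has the $q^2$ children $G[t,a]$, $(t,a)\in\mathbb F^2$. Each node $G$ has a vector of variables $y_G\in V$ and one function $f_G$. The vector $x$ consists of all $y_G$.

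Put $D:=b^r$ and give the root the interval $(0,D]$. The interval of an inner node $G$ is cut into $b$ equal parts, and $G[t,a]$ receives part number $j(t)$. A leaf with interval $(s-1,s]$ has *stage* $s$.

Let $u_0$ be a fixed key and let $u_1,\dots,u_D$ be independent, uniformly random keys. They determine the *active* nodes as follows. The root is active. If $G$ is an active inner node with interval $(s,s']$, then its active children are $G[t,u_s(t)]$, $t\in\mathbb F$. No other nodes are active. So there are $q^r$ active leaves, and whether a leaf of stage $s$ is active depends only on $u_0,\dots,u_{s-1}$. For an active node $G$ with interval $(s,s']$ we put $\psi_G:=\psi_{u_s,u_{s'}}$.

We need three polyhedra, none of which depends on the random keys.

- $C_{\rm leaf}\subseteq V$ is the cone generated by all $\varphi(u,v)$.
- $C_{\rm root}\subseteq V$ is the convex hull of all $\varphi(u_0,v)$.
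- $C_{\rm in}\subseteq V\times V^{\mathbb F^2}$ is the cone with one generator for each key sequence $(v_0,\dots,v_b)$. The first component of this generator is $\varphi(v_0,v_b)$. Its component $(t,a)$ is $\varphi(v_{j(t)-1},v_{j(t)})$ if $a=v_0(t)$, and zero otherwise.

With Euclidean distances, the *public part* of a node is

$$f_G^0:=\begin{cases}\operatorname{dist}(y_G,C_{\rm leaf}),&G\text{ a leaf},\\ \operatorname{dist}\big((y_G,(y_{G[t,a]})_{t,a}),C_{\rm in}\big),&G\text{ an inner node}.\end{cases}$$

At the root we replace $f_G^0$ by its maximum with $\operatorname{dist}(y_G,C_{\rm root})$. Finally, we set

$$f_G:=\max\{f_G^0,\psi_G(y_G)\}\ \text{ for active leaves},\qquad f_G:=f_G^0\ \text{ for all other nodes}.$$

All these functions are non-negative, convex and 1-Lipschitz. Each depends on at most $2q^5$ variables.

**Lemma 12.** *The optimal value of $f=\sum_Gf_G$ over the unit box is $0$. There is a map, independent of $u_1,\dots,u_D$, that sends every $x$ with $f(x)\le1/(8q)$ to $u_D$.*

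*Proof.* Set $y_G:=\varphi(u_s,u_{s'})$ for every active node with interval $(s,s']$, and $y_G:=0$ elsewhere. This point is feasible and all functions vanish there.

Now let $x$ be arbitrary and let $G$ be an active inner node. Consider the linear function $2\ell\,\psi_G(y_G)-\sum_{G'}\psi_{G'}(y_{G'})$, where $G'$ runs through the active children. By Lemma 11 it is non-positive on $C_{\rm in}$, and its norm is at most $\sqrt{4\ell^2+q}\le q$. Hence

$$2\ell\,\psi_G(y_G)\le\sum_{G'}\psi_{G'}(y_{G'})+q\,f_G.$$

At an active leaf we have $\psi_G(y_G)\le f_G$. By induction on the height, $\psi_G(y_G)$ is at most $q$ times the sum of the functions in the subtree of $G$. In particular, $\psi_{u_0,u_D}(y_{\rm root})\le qf(x)$.

Write the projection of $y_{\rm root}$ onto $C_{\rm root}$, by a fixed rule, as a convex combination $y'=\sum_v\mu_v\varphi(u_0,v)$. Since $\|y'-y_{\rm root}\|\le f(x)$, Observation 10 gives

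$$\tfrac38(1-\mu_{u_D})\le\psi_{u_0,u_D}(y')\le(q+1)f(x).$$

For $f(x)\le1/(8q)$ this implies $\mu_{u_D}>1/2$, which identifies $u_D$. □

### 7.3 The time to find the last key

An oracle call can test only a few keys. For $y\in V$, write its projection onto $C_{\rm leaf}$, by a fixed rule, as $y'=\sum_{u,v}\mu_{u,v}\varphi(u,v)$ with $\mu\ge0$. Let $M:=\sum_{u,v}\mu_{u,v}$ and

$$\mathcal L(y):=\Big\{u:\sum_v\mu_{u,v}>\ell M/q\Big\}.$$

Then $|\mathcal L(y)|\le q$. If $\hat u\notin\mathcal L(y)$, Observation 10 gives

$$2q\,\psi_{\hat u,\hat v}(y')\le\ell M-2\ell\cdot\tfrac34M\le0,$$

and therefore $\psi_{\hat u,\hat v}(y)\le\operatorname{dist}(y,C_{\rm leaf})$.

A call at $y$ is a *hit* if it goes to an active leaf, say of stage $s$, and $u_{s-1}\in\mathcal L(y)$. For every other call, $f_G=f_G^0$ at the query point. Since $f_G\ge f_G^0$ everywhere, each subgradient of $f_G^0$ at that point is a subgradient of $f_G$. We let the oracle answer such calls by a fixed oracle for $f_G^0$. Hits are answered by a fixed oracle for $f_G$.

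**Lemma 13.** *Suppose the duration of a call depends only on the oracle and on whether the call is a hit, and every hit takes at least $\bar\tau$. Then, for any method, the probability of returning a $1/(8q)$-solution before time $D\bar\tau$ after at most $Q$ calls is at most $(DQq+1)/q^\ell$.*

*Proof.* Fix the random bits of the method, and stop it if it attempts more than $Q$ calls. A call to a leaf of stage $s$ is *early* if it starts before time $(s-1)\bar\tau$. In the *reference run*, every early call receives the answer and the duration of a call that is not a hit.

We claim that, for $1\le s\le D$, the reference run before time $s\bar\tau$ is determined by $u_0,\dots,u_{s-1}$. Consider the calls started before this time.

- Calls to inner nodes do not involve the random keys. Neither do calls to leaves of stage greater than $s$, because they are early.
- For a leaf of stage at most $s$, the keys $u_0,\dots,u_{s-1}$ decide whether a call is a hit. They therefore fix its duration.
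- These keys also fix the answer, except for a hit of stage $s$ that is not early. Such an answer arrives at time $s\bar\tau$ or later.

This proves the claim. For $s\ge2$, the early calls of stage $s$ in the reference run are consequently independent of $u_{s-1}$. The probability that one of them has $u_{s-1}\in\mathcal L(y)$ is at most $Qq/q^\ell$. There are no early calls of stage $1$. So with probability at least $1-DQq/q^\ell$ no early call is a hit, and the true run equals the reference run.

A point returned by the reference run before time $D\bar\tau$ is independent of $u_D$. By Lemma 12 it is a $1/(8q)$-solution with probability at most $q^{-\ell}$. □

### 7.4 Known and unknown evaluation times

We say that a method *achieves time $T$ for $\tau$* if the following holds for every instance of (P) with parameters $m$ and $d$, and for all durations satisfying Assumption 1. With probability at least $2/3$, it returns an $\varepsilon$-solution by time $T$ after at most $m^{\log_2m}$ calls.

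**Theorem 14.** *For every $\eta\in(0,1)$ there are constants $A$ and $m_0$ with the following property. Let $m\ge m_0$, $d\ge(\log_2m)^A$ and $\varepsilon\le(\log_2m)^{-A}$. Let $p\ge1$ and $\tau\in\mathbb R_{>0}^m$ be arbitrary.*

(a) *If an uninformed method achieves time $T$ for every permutation of $\tau$, then*
$$T\ge m^{-\eta}\big(\|\tau\|_1/p+S(\tau)\big).$$

(b) *If an informed method achieves time $T$ for $\tau$, then*
$$T\ge m^{-\eta}\big(\|\tau\|_1/p+\|\tau\|_2\big).$$
*This holds even if every call to oracle $i$ takes exactly $\tau_i$.*

*Proof.* First, $T\ge\|\tau\|_1/p$ in both cases. Take $f_i=\pm x_i$ with independent uniform signs, and let each call to oracle $i$ take $\tau_i$. Before time $\|\tau\|_1/p$, some oracle has not answered. An $\varepsilon$-solution determines all signs, so the success probability is at most $1/2$.

For the other terms, let $\ell$ be the least power of two with $\ell\ge(\log_2m)^2$, and let $b:=(8\ell)^{\lceil1/\eta\rceil}$. Then $b\ge q^{1-\eta}$, and $q$ is bounded by a power of $\log_2 m$. Choose $A$ so that $d\ge2q^5$ and $\varepsilon\le1/(8q)$.

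For an integer $1\le M\le m$, consider the highest tree of Section 7.2 that has at most $M$ nodes. Its height satisfies $q^{2r}\le M<2q^{2r+2}$. Hence

$$q^r\le\sqrt M\qquad\text{and}\qquad D\ge q^{r(1-\eta)}\ge\frac{\sqrt M}{2q\,m^{\eta/2}}. \tag{8}$$

We fill up the instance with zero functions. For $Q=m^{\log_2m}$ we have $DQ\le2^{2\ell}$, so the probability in Lemma 13 is less than $1/2$. Whenever the lemma applies, we thus have $T\ge D\bar\tau$. Put $\Lambda:=1+\ln m\ge\sum_{j=1}^m1/j$.

(a) There is a $j\le\lfloor\sqrt m\rfloor$ with $j\tau_{[j]}\ge S(\tau)/\Lambda$, since otherwise summing over $j$ would give $S(\tau)<S(\tau)$. Use $M=j^2$. Let hits take $\bar\tau:=\tau_{[j]}$, and let all other calls take $\tau_{[m]}$. By (8) there are at most $j$ active leaves. So for every choice of the keys, Assumption 1 holds for a permutation of $\tau$ that gives the largest entries to the active leaves. The input of the method does not depend on this permutation. Lemma 13 and (8) yield

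$$T\ge\frac{j\tau_{[j]}}{2q\,m^{\eta/2}}\ge\frac{S(\tau)}{2q\Lambda\,m^{\eta/2}}.$$

(b) In the same way there is a $j\le m$ with $j\tau_{[j]}^2\ge\|\tau\|_2^2/\Lambda$. Use $M=j$ and assign the nodes of the tree to oracles among the $j$ slowest. Let every call to oracle $i$ take $\tau_i$. Lemma 13 with $\bar\tau:=\tau_{[j]}$ and (8) yield

$$T\ge\frac{\sqrt j\,\tau_{[j]}}{2q\,m^{\eta/2}}\ge\frac{\|\tau\|_2}{2q\Lambda\,m^{\eta/2}}.$$

For large $m$ we have $4q\Lambda\le m^{\eta/2}$. Averaging each of the two bounds with $T\ge\|\tau\|_1/p$ completes the proof. □

A classic method works in iterations, and it chooses all calls of an iteration before any of them is answered.

**Corollary 15.** *Let $\eta$, $m$, $d$ and $\varepsilon$ be as in Theorem 14. Suppose a classic method finds an $\varepsilon$-solution of every instance with probability at least $2/3$, using at most $m^{\log_2m}$ calls. Then it needs at least $m^{1/2-\eta}$ iterations in the worst case. If it waits for all $m$ oracles in every iteration, it needs time at least $m^{1/2-\eta}\tau_{[1]}$.*

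*Proof.* With $p\ge m^{\log_2m}$ processes and unit durations, each iteration takes one time unit. Apply Theorem 14(b) with $\tau=(1,\dots,1)$. For the second claim, let every call to oracle $i$ take $\tau_i$. □

**Remark 16.** The lower bounds also hold if a call minimizes $f_i+\chi$ for a closed convex function $\chi$ with compact domain chosen by the method. This covers Lagrangian and proximal subproblems over the box. Let $y$ be a minimizer of $f_G^0+\chi$, chosen by a fixed rule, and define hits by means of $\mathcal L(y)$. If the call is not a hit, then $y$ also minimizes $f_G+\chi$, with the same value. The proof of Lemma 13 is unchanged.

## 8 Summary and future research

We have determined the oracle time needed to solve (P) asynchronously, up to a factor $\operatorname{poly}(d,\log(2m/\varepsilon))\,m^\eta$ and under the conditions of Theorem 14. Apart from the work term $\|\tau\|_1/p$, it is $\|\tau\|_2$ for known evaluation times and $S(\tau)$ for unknown ones. With equal times, the speed-up is essentially linear up to $\sqrt m$ processes and stops there. Since $S(\tau)\le m^{1/4}\|\tau\|_2$, knowing the times saves at most a factor of about $m^{1/4}$. The example of Section 1 with $s=\lfloor\sqrt m\rfloor$ attains this factor.

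Several questions remain. The lower bounds need polylogarithmic $d$, and we do not determine the optimal exponent for constant $d$. We also do not know whether the factor $m^\eta$ can be replaced by a power of $\log m$.

In contrast to the bundle method of [9], our algorithm is given the sets $J_i$, a box and a Lipschitz bound. The last two enter only through a logarithm. The cost of discovering the sets $J_i$ during the run is open.

Finally, sampling makes the factor $P$ large, and the polynomial arithmetic work is not counted in our model. We make no claim about practical performance. It would be valuable to obtain the same time bounds with cutting plane models in place of sampled moments.

## References

[1] S. Bubeck and R. Eldan. "The entropic barrier: exponential families, log-concave geometry, and self-concordance". In: *Mathematics of Operations Research* 44.1 (2019), pp. 264–276.

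[2] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. "Complexity of highly parallel non-smooth convex optimization". In: *NeurIPS*. 2019. arXiv:1906.10655.

[3] S. Chewi. *The entropic barrier is $n$-self-concordant*. 2021. arXiv:2112.10947.

[4] M. B. Cohen, Y. T. Lee, and Z. Song. "Solving linear programs in the current matrix multiplication time". In: *STOC*. 2019.

[5] J. Diakonikolas and C. Guzmán. "Lower bounds for parallel and randomized convex optimization". In: *COLT*. 2019. arXiv:1811.01903.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity". In: *NeurIPS*. 2022. arXiv:2208.03811.

[7] S. Dong, Y. T. Lee, and G. Ye. "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path". In: *STOC*. 2021.

[8] G. Emiel and C. Sagastizábal. "Incremental-like bundle methods with application to energy planning". In: *Computational Optimization and Applications* 46.2 (2010), pp. 305–332.

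[9] F. Fischer. *An Asynchronous Proximal Bundle Method*. Preprint. March 2022.

[10] F. Fischer and C. Helmberg. "A parallel bundle framework for asynchronous subspace optimization of nonsmooth convex functions". In: *SIAM Journal on Optimization* 24.2 (2014), pp. 795–822.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, and G. Ye. "Improving the bit complexity of communication for distributed convex optimization". In: *STOC*. 2024. arXiv:2403.19146.

[12] R. L. Graham. "Bounds for certain multiprocessing anomalies". In: *Bell System Technical Journal* 45 (1966), pp. 1563–1581.

[13] F. Iutzeler, J. Malick, and W. de Oliveira. "Asynchronous level bundle methods". In: *Mathematical Programming* 184 (2020), pp. 319–348.

[14] Y. Kook and S. S. Vempala. *Sampling and integration of logconcave functions by algorithmic diffusion*. 2024. arXiv:2411.13462.

[15] Y. T. Lee, Z. Song, and Q. Zhang. "Solving empirical risk minimization in the current matrix multiplication time". In: *COLT*. 2019.

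[16] L. Lovász and S. Vempala. "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization". In: *FOCS*. 2006, pp. 57–68.

[17] A. Mądry. "Navigating central path with electrical flows: from flows to matchings, and back". In: *FOCS*. 2013.

[18] A. Nemirovski. "On parallel complexity of nonsmooth convex optimization". In: *Journal of Complexity* 10.4 (1994), pp. 451–463.

[19] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[20] N. Nisan and A. Wigderson. "Hardness vs randomness". In: *Journal of Computer and System Sciences* 49.2 (1994), pp. 149–167.

[21] A. Tyurin and P. Richtárik. "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model". In: *NeurIPS*. 2023.

[22] W. van Ackooij and A. Frangioni. "Incremental bundle methods using upper models". In: *SIAM Journal on Optimization* 28.1 (2018), pp. 379–410.

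[23] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization". In: *NeurIPS*. 2018. arXiv:1805.10222.
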